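\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\title{A Tight Approximation Threshold for $k$-NN Poisoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal label poisoning of $k$-nearest neighbor classification on $n$ points can be approximated within an additive $\eps n$, in time doubly exponential in $k$. We determine how much of this guarantee survives in polynomial time when $k$ is part of the input. Already in the plane, on data that are classified almost perfectly, it is NP-hard to tell whether $m$ flips can corrupt almost every point, or whether even a large multiple of $m$ flips corrupts barely more than half. Conversely, for $k=o(n)$ and any fixed dimension, half of the optimum is attainable in polynomial time, up to an additive $\eps n$.
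\end{abstract}

\section{Introduction}

A label poisoning attack changes some training labels in order to make a classifier err. Ihara Centurion et al.~\cite{source} treated the search for the most damaging attack as a geometric optimization problem. For $k$-nearest neighbor classification ($k$-NN) on $n$ points in $\R^d$, they give an algorithm with expected additive error $\eps n$ and a stated running time of $n\cdot 2^{2^{O(d+k/\eps)}}$.

\paragraph{Why prove lower bounds for poisoning?}
The attraction of a nearly optimal attack is that it measures robustness: if it does little damage, then so does every attack with the same budget. A lower bound tells us how accurate such a measurement can be.

\subsection{Large Neighborhoods in $k$-Nearest Neighbors}

For fixed $d$ and $\eps$, the above running time is polynomial only when $k=O(\log\log n)$. Statistical guarantees for $k$-NN call for $k\to\infty$ and $k=o(n)$~\cite{stone}, and $k$ is commonly taken to be a power of $n$. One might hope that low dimension keeps the problem easy in this range. In the plane every neighborhood is cut out by a disk, so the set system has constant VC-dimension however large $k$ is. We show that a factor of two is nevertheless lost.

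\subsection{Our Results}

The input is a set $X\subset\R^d$ of $n$ points with labels in $\{-1,+1\}$, an odd integer $k$, and a budget $m$. An \emph{$m$-poison} flips at most $m$ labels. It \emph{corrupts} $x\in X$ if the majority of the new labels of the $k$ nearest neighbors of $x$ differs from the original label of $x$. Let $\OPT_m(X)$ be the largest number of points corrupted by an $m$-poison. Our results hold whether or not a point counts as its own neighbor.

\begin{theorem}\label{thm:hard}
Fix $\delta>0$. Given $X\subset\R^2$, $k\le n^{\delta}$ and $m$, with $\OPT_0(X)\le\delta n$, it is NP-hard to distinguish between
\[
\OPT_m(X)\ge(1-\delta)n
\qquad\text{and}\qquad
\OPT_{m/\delta}(X)\le(1/2+\delta)n .
\]
\end{theorem}

\begin{theorem}\label{thm:alg}
Fix $d\ge2$ and $\eps>0$. Given $X\subset\R^d$, $k$ and $m$, one can compute in polynomial time an $m$-poison that corrupts at least $\frac12\OPT_m(X)-\eps n-O_d(k/\eps^d)$ points.
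\end{theorem}

Consider inputs with $k\le n^{\alpha}$, for any fixed $0<\alpha<1$, in any fixed dimension $d\ge2$. By the two theorems, additive error $(1/2+\eps)n$ is achievable in polynomial time, and $(1/2-\eps)n$ is not unless $\mathrm{P}=\mathrm{NP}$. The factor $\frac12$ in Theorem~\ref{thm:alg} is also optimal. Both lower bounds hold even if the algorithm may exceed its budget by any constant factor. They extend to guarantees in expectation unless $\mathrm{RP}=\mathrm{NP}$.

In the second model of~\cite{source}, flips and neighbors are taken in $X_{train}$, and corruption is counted on a set $X_{test}$ of size $n_{test}$. There we obtain perfect completeness, and the plane is the first dimension in which no approximation scheme exists.

\begin{theorem}\label{thm:test}
Fix $\delta>0$, and let $k$ be part of the input.
\begin{description}
\item{(1)} In the plane, on instances with $\OPT_0=0$, it is NP-hard to distinguish $\OPT_m=n_{test}$ from $\OPT_{m/\delta}\le(1/2+\delta)n_{test}$.
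\item{(2)} In the plane, it is NP-hard to distinguish whether some labeling of $X_{train}$ corrupts all of $X_{test}$, or every labeling corrupts at most $(1/2+\delta)n_{test}$ points.
\item{(3)} On the line, an $m$-poison that corrupts at least $(1-\delta)\OPT_m$ points can be computed in polynomial time.
\end{description}
\end{theorem}

Part (2) is tight, since one of the two constant labelings always corrupts at least half of $X_{test}$.

The main tool is Lemma~\ref{lem:amp}, which amplifies a small gap for constraints defined by halfplanes without leaving the plane.

\subsection{Related Work}

The closest work is~\cite{source}, which introduced both problems and proved no lower bound. Our proofs do not depend on it. Vartanian, Rosenbaum and Alfeld~\cite{vra} showed that optimally \emph{inserting} training points against $k$-NN is NP-hard, in a dimension that grows with the input. Jia et al.~\cite{jia} give robustness certificates for $k$-NN. We know of no published hardness of approximation for label flipping against $k$-NN. The framework of~\cite{cko} bounds the running time of geometric approximation schemes, whereas we rule out a scheme and locate the threshold.

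A corrupted point is a satisfied linear inequality. For arbitrary inequalities, a gap of $1-\delta$ versus $1/2+\delta$ is due to Feldman et al.~\cite{fgkp} and to Guruswami and Raghavendra~\cite{gr}. We borrow their device of replacing an equation by two inequalities. Their coefficient vectors are not constrained by any geometry, while ours must be indicator vectors of disks that contain exactly $k$ points. Related hardness results concern feasible subsystems with $0/1$ coefficients and arbitrary right-hand sides~\cite{errs}, and the discrepancy of abstract set systems~\cite{cnn}.

Our amplification combines three known ideas: functions uncorrelated with cylinder intersections~\cite{bns}, the Littlewood--Offord inequality~\cite{erdos}, and the standard energy-increment argument. The algorithms use sphere separators~\cite{mttv,emt}, the packing lemma~\cite{haussler} and shifting~\cite{hm}. Like~\cite{source}, they divide the budget among independent pieces by dynamic programming.

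\subsection{Notation}

We write $[N]=\{1,\dots,N\}$. For a tuple $z$, we denote by $z_{<i}$ its first $i-1$ entries, and by $z_{-t}$ the tuple with entry $t$ omitted. Inputs have rational coordinates and no ties among distances. The set of the $k$ nearest neighbors of $x$ is $\Gamma(x)$, and the \emph{vote} at $x$ is the sum of their labels.

Lines are never vertical, and are identified with affine functions. A \emph{weighting} of a finite set $P\subset\R^2$ is a map $w:P\to\Z$. We write $w[\ell]$ for the total weight on or below the line $\ell$. A line that misses $P$ \emph{rests on} $o\in P$ if $o$ is the unique closest point among the points of $P$ below it.

Several constructions use a sufficiently small parameter. Each time, polynomially many strict inequalities must be decided by their leading terms, so a value with polynomially many bits suffices.

\subsection{Organization}

Section~\ref{sec:amp} proves the amplification lemma. Section~\ref{sec:knn} applies it to $k$-NN and gives the matching algorithms. Section~\ref{sec:conc} lists what remains open.

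\section{Multi-scale products of line arrangements}\label{sec:amp}

A \emph{gadget} consists of a finite set $P\subset\mathbb{Q}^2$, a \emph{pivot} $o\in P$, rational lines $\ell_1,\dots,\ell_N$ of strictly increasing slopes that miss $P$, and a set $J\subset[N]$ of size $N/5$ such that $\ell_j$ rests on $o$ for all $j\in J$. Put $\gamma=10^{-4}$. A weighting $w$ of $P$ is
\begin{itemize}
\item \emph{balanced} if its total is $0$ and $w[\ell_j]=0$ for every $j$;
\item \emph{rough} if, for every $c\in\Z$, at least $\gamma N$ indices $j$ have $w[\ell_j]\ne c$.
\end{itemize}
A \emph{copy} of the gadget is an affine image of $P$. We identify its weightings with those of $P$.

\begin{lemma}[\cite{erdos}]\label{lem:lo}
If a list of integers has at least $\Delta\ge1$ nonzero entries, then at most a $\Delta^{-1/2}$ fraction of its sublists sum to zero.
\end{lemma}

Call a function on $[M]^{T-1}$ a \emph{cylinder product} if it equals $\prod_{s=1}^{T-1}g_s$, where each $g_s$ is complex-valued, satisfies $|g_s|\le1$, and does not depend on coordinate $s$. The following is standard; see~\cite{bns}.

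\begin{lemma}\label{lem:cyl}
For all integers $T\ge2$, $\Delta\ge1$ and all $\rho>0$, there are $M$ and $B:[M]^{T-1}\to[2\Delta]$ such that
$\bigl|\E\bigl[(\one\{B=i\}-\tfrac1{2\Delta})\,g\bigr]\bigr|\le\rho$
for every $i\in[2\Delta]$ and every cylinder product $g$.
\end{lemma}

\begin{proof}
Choose $B$ uniformly at random. There are at most $2^{TM^{T-2}}$ cylinder products with $0/1$-valued factors. For each of them and each $i$, Hoeffding's inequality gives the bound $4^{-T}\rho$, except with probability $2\exp(-2\cdot16^{-T}\rho^2M^{T-1})$. For large $M$, some $B$ satisfies all these bounds. A general factor $g_s$ is a linear combination of $0/1$-valued functions that ignore coordinate $s$, with coefficients of total absolute value at most $4$. Expanding the product finishes the proof.
\end{proof}

\begin{lemma}[Amplification]\label{lem:amp}
For every $\delta>0$ there are an integer $\Delta$ and a polynomial-time algorithm as follows. The input is a list of gadgets $G_1,\dots,G_\Delta$, where $G_i$ has $N_i$ lines. The output is a disjoint union $\widehat P\subset\mathbb{Q}^2$ of copies of these gadgets, and a nonempty list of lines, called \emph{probes}, such that:
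\begin{description}
\item{(1)} Each probe contains exactly one point of $\widehat P$. This point is the pivot of a copy, called the \emph{home} of the probe.
\item{(2)} A copy of $G_i$ is home to $MD_i/5$ probes, where $D_i=N_iN_{i+1}\cdots N_\Delta$ and $M$ depends only on $\delta$.
\item{(3)} If a weighting $w$ of $\widehat P$ is balanced on every copy, then $w[\ell]=0$ for every probe $\ell$.
\item{(4)} For every weighting $w$ of $\widehat P$ and every $\kappa\in\Z$, at most a $\delta$ fraction of the probes $\ell$ have both $w[\ell]=\kappa$ and a home on which $w$ is rough.
\end{description}
\end{lemma}

The probes will come in parallel families, and the weights below the probes of one family will be partial sums of a walk. Each step of the walk is contributed by a different cluster of points. We delete half of the clusters pseudorandomly, which prevents nonzero steps from canceling one another. We also give each cluster a pseudorandom scale, which prevents rough copies from making their steps vanish at the same time. The walk then seldom revisits a value.

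\subsection{The construction}

Let $\Delta$ be large in terms of $\delta$. Put $T=\Delta^2$ and $\rho=1/(4\Delta^2T4^T)$, and take $M$ and $B$ from Lemma~\ref{lem:cyl}. All of these depend only on $\delta$. Write $\ell^i_j$ and $J_i$ for the lines and the index set of $G_i$. Translate the gadgets so that their points have nonnegative abscissae. Let $H>0$ exceed the abscissa of every crossing of two lines of the same gadget.

\paragraph{Step 1: One scale for each gadget.}
Let $\Sigma=[N_1]\times\dots\times[N_\Delta]\times[M]$, and let $\eta>0$ be sufficiently small. For $\sigma=(\tau_1,\dots,\tau_\Delta,z)\in\Sigma$ define the line
\[
f_\sigma(x)=\sum_{i=1}^{\Delta}\eta^i\,\ell^i_{\tau_i}(x-iH)+\eta^{\Delta+1}zx .
\]
We call $\tau_1,\dots,\tau_\Delta$ the \emph{digits} of $\sigma$, and $z$ its \emph{tag}. The slopes $b_\sigma$ of these lines are distinct. For $i\in[\Delta]$ and $\pi\in[N_1]\times\dots\times[N_{i-1}]$, let $P_\pi$ be the copy of $G_i$ given by
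\[
(x,y)\mapsto\Bigl(x+iH,\ \sum_{s<i}\eta^s\ell^s_{\pi_s}\bigl(x+(i-s)H\bigr)+\eta^iy\Bigr).
\]
Let $Q_i$ be the union of these copies of $G_i$, and put $Q_i=\emptyset$ for $\Delta<i\le2\Delta$. The height of $f_\sigma$ above the image of $(x,y)$ is
\[
\sum_{s<i}\eta^s(\ell^s_{\tau_s}-\ell^s_{\pi_s})\bigl(x+(i-s)H\bigr)+\eta^i\bigl(\ell^i_{\tau_i}(x)-y\bigr)+O(\eta^{i+1}).
\]
Since $x+(i-s)H\ge H$, the term with index $s$ has the sign of $\tau_s-\pi_s$. Comparing leading terms shows that the copies in $Q_i$ are disjoint, that $f_\sigma$ misses $Q_i$, and that:
\begin{description}
\item{(a)} $P_\pi$ lies entirely below $f_\sigma$ if $\pi$ precedes $\tau_{<i}$ lexicographically, and entirely above if $\pi$ follows $\tau_{<i}$.
\item{(b)} $f_\sigma$ splits $P_{\tau_{<i}}$ exactly as $\ell^i_{\tau_i}$ splits $G_i$.
\item{(c)} If $\tau_i\in J_i$, then, within $Q_i$, the line $f_\sigma$ rests on the pivot of $P_{\tau_{<i}}$.
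\end{description}

\paragraph{Step 2: The product.}
Having fixed $\eta$, let $\mu>0$ be sufficiently small. For $t\in[T]$, $\sigma\in\Sigma$ and $\zeta\in\Sigma^T$, put
\[
f_{t,\sigma}(x)=\mu^{T+t}f_\sigma\Bigl(\frac{x-t}{\mu^T}\Bigr)=\mu^tb_\sigma\cdot(x-t)+\mu^{T+t}f_\sigma(0),
\qquad
\Lambda_\zeta=\sum_{t=1}^Tf_{t,\zeta_t}.
\]
For each $t\in[T]$ and $\xi\in\Sigma^{[T]\setminus\{t\}}$, let $i$ be the value of $B$ on the $T-1$ tags of $\xi$. The \emph{cluster} $Q(t,\xi)$ is the image of $Q_i$ under
\[
(x,y)\mapsto\Bigl(\hat x,\ \sum_{s\ne t}f_{s,\xi_s}(\hat x)+\mu^{T+t}y\Bigr),
\qquad\text{where }\hat x=t+\mu^Tx .
\]
The set $\widehat P$ is the union of all clusters. The height of $\Lambda_\zeta$ above the image of $(x,y)$ is
\begin{equation}\label{eq:height}
\begin{cases}
\mu^{T+t}\bigl(f_{\zeta_t}(x)-y\bigr)&\text{if }\xi=\zeta_{-t},\\
\mu^s(b_{\zeta_s}-b_{\xi_s})(t-s)+O(\mu^{s+1})&\text{if $s$ is the first index with }\xi_s\ne\zeta_s .
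\end{cases}
\end{equation}
Thus $\Lambda_\zeta$ splits $Q(t,\zeta_{-t})$ as $f_{\zeta_t}$ splits $Q_i$, and all points of this cluster are at vertical distance $\Theta(\mu^{T+t})$ from it. Every cluster not of this form lies on one side of $\Lambda_\zeta$, at vertical distance $\Omega(\mu^T)$. In particular, clusters with the same $t$ are disjoint. Clusters with different $t$ have different abscissae.

\paragraph{Step 3: The probes.}
Given $\zeta$, let $z=(z_1,\dots,z_T)$ be its tags, and put $B_t=B(z_{-t})$. Suppose that $B_t=i\le\Delta$, and let $\tau$ be the digits of $\zeta_t$. The image of $P_{\tau_{<i}}$ in $Q(t,\zeta_{-t})$ is the $t$-th \emph{active copy}. If $\tau_i\in J_i$, we create the probe $\ell_{\zeta,t}$ by translating $\Lambda_\zeta$ down until it contains the pivot of this copy.

\medskip
The output has polynomial size, since $\Delta$, $T$ and $M$ are constants.

\subsection{The analysis}

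Fix a weighting $w$ of $\widehat P$. For $t\in[T]$, let $F_t(\zeta)$ be the weight of the part of $Q(t,\zeta_{-t})$ below $\Lambda_\zeta$. Let $F_0(\zeta)$ be the weight of all remaining clusters below $\Lambda_\zeta$.

The translation that produces $\ell_{\zeta,t}$ has length $\Theta(\mu^{T+t})$. By~\eqref{eq:height} and (c), it leaves the clusters $Q(s,\zeta_{-s})$ with $s>t$ strictly above the line, and meets no other point until it stops at the pivot. Hence
\begin{equation}\label{eq:walk}
w[\ell_{\zeta,t}]=F_0+F_1+\dots+F_t .
\end{equation}
If $B_t>\Delta$, then $F_t=0$. If $B_t=i\le\Delta$, then (a) and (b) give
\begin{equation}\label{eq:step}
F_t=c+w'[\ell^i_{\tau_i}],
\end{equation}
where $w'$ is the restriction of $w$ to the $t$-th active copy, and $c$ is the total weight of the copies preceding it in its cluster. Both $c$ and $w'$ are determined by $\zeta_{-t}$ and $\tau_{<i}$. In particular, \emph{neither $F_t$ nor $B_t$ depends on $z_t$}.

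From now on $\zeta$ is uniformly random. For $S\subseteq[T]$, let ${\cal E}_S$ be the event that $\sum_{s\in S}F_s=0$ and at least $\Delta$ of these terms are nonzero.

\begin{lemma}\label{lem:cancel}
For every $I\subseteq[T]$ we have $\Pr[{\cal E}_I]\le2\Delta^{-1/2}$.
\end{lemma}

\begin{proof}
Let ${\cal S}=\{s\in I:B_s\le\Delta\}$. For $S\subseteq S'\subseteq I$ and $t\in I\setminus S'$,
\[
\Pr[{\cal S}=S'\cup\{t\},\,{\cal E}_S]-\Pr[{\cal S}=S',\,{\cal E}_S]
=\E\bigl[(2\cdot\one\{B_t\le\Delta\}-1)\cdot\one\{{\cal S}\setminus\{t\}=S',\,{\cal E}_S\}\bigr].
\]
The first factor is a signed sum of the $2\Delta$ functions $\one\{B_t=i\}-\frac1{2\Delta}$. Split the second factor into at most $2^T$ terms, according to which of the $F_s$ with $s\in S$ vanish, and substitute
\[
\one\Bigl\{\sum_{s\in S}F_s=0\Bigr\}=\int_0^1\prod_{s\in S}e^{2\pi\sqrt{-1}\,uF_s}\,du .
\]
Fix everything except $z_{-t}$. Each integrand is a product over $s\ne t$ of functions of $(F_s,B_s)$ bounded by $1$, so it is a cylinder product. By Lemma~\ref{lem:cyl}, the difference above has absolute value at most $\rho'=2\Delta2^T\rho$. The same bound holds with ${\cal E}_S$ omitted.

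Adding the elements of $I\setminus S$ one at a time and summing over $S\subseteq I$, we obtain
\[
\Pr[{\cal E}_I]=\sum_{S}\Pr[{\cal S}=S,\,{\cal E}_S]\le\sum_S\Pr[{\cal S}=I,\,{\cal E}_S]+T2^T\rho',
\qquad
2^{|I|}\Pr[{\cal S}=I]\le1+T2^T\rho'.
\]
By Lemma~\ref{lem:lo}, at most $\Delta^{-1/2}2^{|I|}$ of the events ${\cal E}_S$ hold for any one $\zeta$. Therefore $\Pr[{\cal E}_I]\le\Delta^{-1/2}+2T2^T\rho'=\Delta^{-1/2}+\Delta^{-1}$.
\end{proof}

Let ${\cal R}_t$ be the event that $B_t\le\Delta$ and $w$ is rough on the $t$-th active copy.

\begin{lemma}\label{lem:move}
Let $t\in[T]$, and let $W$ be a $0/1$-valued function of the bits $\one\{F_s\ne0\}$, $s\in[T]\setminus\{t\}$. Then
\[
\gamma\,\E[W\one_{{\cal R}_t}]\le\E[W\one\{F_t\ne0\}]+\Delta^{-1/2}.
\]
\end{lemma}

\begin{proof}
For $0\le i\le\Delta$, let ${\cal F}_i$ be the $\sigma$-algebra generated by $\zeta_{-t}$, $z_t$ and the first $i$ digits of $\zeta_t$. Put $W_i=\E[W\mid{\cal F}_i]$. For $i\in[\Delta]$ put $\beta_i=\one\{B_t=i\}$, which is ${\cal F}_0$-measurable. By~\eqref{eq:step}, the variable $\beta_i\one\{F_t\ne0\}$ is ${\cal F}_i$-measurable, the variable $\beta_i\one_{{\cal R}_t}$ is ${\cal F}_{i-1}$-measurable, and
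\[
\E[\beta_i\one\{F_t\ne0\}\mid{\cal F}_{i-1}]\ge\gamma\beta_i\one_{{\cal R}_t}.
\]
Using the Cauchy--Schwarz inequality and $\sum_i\beta_i\le1$, we get
\begin{align*}
\E[W\one\{F_t\ne0\}]&=\sum_i\E[\beta_iW_i\one\{F_t\ne0\}]\\
&\ge\sum_i\E[\beta_iW_{i-1}\one\{F_t\ne0\}]-\sum_i\E\bigl[\beta_i|W_i-W_{i-1}|\bigr]\\
&\ge\gamma\,\E[W\one_{{\cal R}_t}]-\Bigl(\sum_i\E[\beta_i(W_i-W_{i-1})^2]\Bigr)^{1/2}.
\end{align*}

It remains to bound the last sum by $1/\Delta$. Given $j$, obtain $\zeta'$ from $\zeta$ by resampling the digits of $\zeta_t$ after the $j$-th. Then
\[
\E[(\beta_i-\tfrac1{2\Delta})W_j^2]=\E[(\beta_i-\tfrac1{2\Delta})W(\zeta)W(\zeta')].
\]
Fix everything except $z_{-t}$. The product $W(\zeta)W(\zeta')$ is determined by two bits for each $s\ne t$, and these two bits do not depend on $z_s$. It is therefore a sum of at most $4^T$ cylinder products, and the expectation has absolute value at most $4^T\rho$. Since $(W_i)$ is a martingale,
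\[
\sum_i\E[\beta_i(W_i-W_{i-1})^2]=\sum_i\E[\beta_i(W_i^2-W_{i-1}^2)]
\le\frac{\E[W_\Delta^2-W_0^2]}{2\Delta}+2\Delta4^T\rho\le\frac1\Delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
Part (1) was shown in the derivation of~\eqref{eq:walk}. A copy of $G_i$ determines $t$, $\zeta_{-t}$ and $\tau_{<i}$. Its probes correspond to the choices of $\tau_i\in J_i$, of the later digits and of $z_t$, which gives (2). Part (3) follows from~\eqref{eq:walk} and~\eqref{eq:step}, since every copy has total weight zero.

For (4), let $U(\zeta)$ be the number of $t$ such that $\ell_{\zeta,t}$ exists, $w[\ell_{\zeta,t}]=\kappa$, and ${\cal R}_t$ holds. For $s<t$, let $W_{s,t}$ indicate that fewer than $\Delta$ of $F_{s+1},\dots,F_{t-1}$ are nonzero. If both $s$ and $t$ are counted by $U$, then $F_{s+1}+\dots+F_t=0$ by~\eqref{eq:walk}. So either ${\cal E}_{\{s+1,\dots,t\}}$ holds or $W_{s,t}\one_{{\cal R}_t}=1$. For each $s$ we also have $\sum_{t>s}W_{s,t}\one\{F_t\ne0\}\le\Delta$. Lemmas~\ref{lem:cancel} and~\ref{lem:move} now yield
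\[
\E\binom U2\le\binom T2\Bigl(2+\frac1\gamma\Bigr)\Delta^{-1/2}+\frac{T\Delta}{\gamma}=O(T^2\Delta^{-1/2}).
\]
Hence $\E U=O(T\Delta^{-1/4})$, with an absolute constant. Each probe $\ell_{\zeta,t}$ exists with probability $\frac15\Pr[B_t\le\Delta]\ge\frac15(\frac12-\Delta\rho)\ge\frac1{20}$. The fraction in (4) is thus $O(\Delta^{-1/4})$, which is at most $\delta$ for large $\Delta$.
\end{proof}

\section{The threshold for poisoning $k$-NN}\label{sec:knn}

Let $\varphi$ be a CNF formula with $q$ clauses of three literals each. Call $\varphi$ \emph{far from satisfiable} if every assignment falsifies at least $q/10$ clauses. It is NP-hard to distinguish such formulas from satisfiable ones~\cite{hastad}.

We first encode $\varphi$ in a gadget whose points have positive integer \emph{capacities}. A weighting $w$ is \emph{admissible} if $|w(p)|$ never exceeds the capacity of $p$.

\begin{lemma}\label{lem:gadget}
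There is an absolute integer constant $c_0$ as follows. Given $\varphi$ and a positive multiple $N$ of $270q$, one can construct in time $N^{O(1)}$ a gadget with $N$ lines, capacities bounded by $N^{O(1)}$, and an admissible balanced weighting $w^0$. The pivot $o$ has capacity $2$, we have $w^0(o)=-2$, and:
\begin{description}
\item{(1)} If $\varphi$ is satisfiable, then some admissible balanced $w^1$ has $w^1(o)=2$ and $\|w^1-w^0\|_1\le c_0qN$.
\item{(2)} If $\varphi$ is far from satisfiable, then every admissible $w$ with $w(o)\ge0$ and $\|w-w^0\|_1\le N^2/200$ is rough.
\end{description}
\end{lemma}

\begin{proof}
Put $r=N/10$. We use the following \emph{unknowns}. The unknown $o$ has capacity $2$, and $h,h_1,\dots,h_r$ have capacity $r$. The unknowns of capacity $1$ are $g$, $e$, $a_1,\dots,a_r$, both literals of each variable of $\varphi$, and one unknown $s_C$ for each clause $C$. For $C=l_1\vee l_2\vee l_3$, consider the five equations
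\begin{equation}\label{eq:clause}
o+2g+4e=0,\qquad 2e+l_1+l_2+l_3+s_C=0,\qquad e+l_i+\bar l_i=0\quad(i=1,2,3).
\end{equation}
Counted with multiplicity, they have $22$ terms.

A \emph{check} is a set of unknowns, and it \emph{holds} if their weights sum to zero. For each term $v$ in~\eqref{eq:clause}, create a new unknown $v'$ of the same capacity, and the check $\{v,v'\}$. The new unknowns of each equation form one more check. This gives $27$ checks per clause, which together imply~\eqref{eq:clause}. We use four groups of checks:
\begin{center}
(I) these $27q$ checks;\quad (II) $\{g,a_j\}$, $j\in[r]$;\quad (III) $\{h,a_1,\dots,a_r\}$;\quad (IV) $\{h,h_j\}$, $j\in[r]$.
\end{center}
The last three groups make it expensive to change $g$.

\emph{The points.}
The checks of size greater than two are pairwise disjoint, and none contains another check. Give each its own horizontal line. Place the unknowns at distinct abscissae, so that each such line contains exactly the unknowns of its check and there are no other collinear triples. This can be done one point at a time, avoiding polynomially many lines. Every check now spans a line, its \emph{guide}, that contains no other unknown. Add one more guide, which contains only $o$.

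On each guide choose a new location that lies on no other guide. Put two \emph{correctors} slightly below and slightly above it, strictly on the same side of every other guide. Finally add a \emph{top point} above all guides. The capacity of each added point is the total capacity of the unknowns.

\emph{The lines.}
All lines are small perturbations of guides, with distinct slopes. A perturbation keeps every point off the guide on its original side. Each of the four groups gets $2r$ lines, shared equally among its checks. Half of the lines of a check pass just below all its unknowns, and half just above. The last $2r=N/5$ lines perturb the extra guide and pass just above $o$, so they rest on $o$.

\emph{Balanced weightings.}
Admissible weights on the unknowns for which all checks hold extend to an admissible balanced weighting. Give the lower corrector of a guide the negative of the weight of the unknowns on or below that guide. Give the upper corrector the opposite weight, and use the top point to make the total zero. The two correctors cancel for the lines of all other guides, so $w[\ell_j]=0$ for every $j$.

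In both $w^0$ and $w^1$, set $g=1$, $a_j=-1$, $h=r$, $h_j=-r$ and $v'=-v$. In $w^0$, set $o=-2$, and give weight $0$ to $e$, to the literals and to each $s_C$. In $w^1$, set $o=2$ and $e=-1$, give the literals their $0/1$ values in a satisfying assignment, and set $s_C=2-l_1-l_2-l_3\in\{-1,0,1\}$. On the unknowns the two weightings are at $\ell_1$-distance $O(q)$. Each of the $O(r)$ added points therefore changes by $O(q)$, which proves (1).

\emph{Roughness.}
Let $w$ be as in (2), and suppose that it is not rough. Then, for some $c$, fewer than $r/1000$ lines have $w[\ell_j]\ne c$. If a check fails, then at least half of its lines are among these. So in each group the fraction of failing checks is less than $1/1000$. In particular, (III) holds.

Suppose that $w(g)\le0$. By (II), at least $0.9r$ of the $a_j$ have nonnegative weight, so $w(h)\le0.1r$ by (III). By (IV), at least $0.9r$ of the $h_j$ have weight at least $-0.1r$. Then $\|w-w^0\|_1\ge0.81r^2>N^2/200$, contrary to assumption. Hence $w(g)=1$.

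Fewer than $0.027q$ checks of (I) fail, so~\eqref{eq:clause} holds for more than $0.9q$ clauses. As $w(o)\in\{0,1,2\}$, the first equation forces $w(e)=-1$. Set a variable to true exactly when its positive literal has weight $1$. In each of these clauses, the last three equations show that the weight of $l_i$ is its truth value. The second equation gives $w(l_1)+w(l_2)+w(l_3)\ge1$. We have satisfied more than $0.9q$ clauses, a contradiction.
\end{proof}

\subsection{The main reduction}\label{sec:red}

Put $\theta=0$ if a point counts as its own neighbor, and $\theta=1$ otherwise.

\paragraph{Step 1: Amplify.}
Take $\Delta$ from Lemma~\ref{lem:amp}, and let $K=\lceil800c_0/\delta^2\rceil$. Starting from $D_{\Delta+1}=1$, define
\[
N_i=270qKD_{i+1},\qquad D_i=N_iD_{i+1}\qquad(i=\Delta,\dots,1).
\]
These numbers are polynomial in $q$. Let $G_i$ be the gadget of Lemma~\ref{lem:gadget} with $N_i$ lines. Lemma~\ref{lem:amp} gives a set $\widehat P$ and $L$ probes. Each copy inherits its capacities and the weighting $w^0$. Let $A$ be the total capacity of $\widehat P$. Let $D$ be the sum of $D_i$ over all copies, where $i$ is the index of the copied gadget, and set $m=4c_0qD$.

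Translate each probe $\ell$ slightly up and slightly down, to lines $\ell^+$ and $\ell^-$ that miss $\widehat P$. If $o_\ell$ is the pivot on $\ell$, then $w[\ell^+]=w[\ell]$ and $w[\ell^-]=w[\ell]-w(o_\ell)$ for every $w$.

\paragraph{Step 2: Turn halfplanes into neighborhoods.}
Let $\nu>0$ be sufficiently small. For $p=(p_1,p_2)\in\widehat P$ put $\omega_p=\sqrt{1+p_1^2}$. For each unit of the capacity of $p$, create two \emph{outer points}
\[
p^{\pm}=\pm\Bigl(1\pm\frac{\nu p_2}{\omega_p}\Bigr)\frac{(p_1,1)}{\omega_p}.
\]
To a line $f(x)=bx+a$ associate the point $x_f=\nu(b,a)$. Then
\[
\|p^\pm-x_f\|^2=1\pm\frac{2\nu}{\omega_p}\bigl(p_2-f(p_1)\bigr)+O(\nu^2).
\]
So, for $f\in\{\ell^+,\ell^-\}$, the unit disk about $x_f$ contains exactly one point of each pair. It contains $p^+$ if $p$ is below $f$, and $p^-$ otherwise.

For each probe $\ell$, place $R=\lceil(3A+2)/\delta\rceil$ \emph{queries} with label $-1$ at $x_{\ell^+}$, and $R$ queries with label $+1$ at $x_{\ell^-}$. Place $A+1+\theta$ \emph{ballast points} at the origin. The outer points, queries and ballast points form $X$. At most $3A+2\le\delta n$ of them are not queries.

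The unit disk about a query contains $A$ outer points, all queries and all ballast points. For the odd number
\[
k=2A+2RL+1,
\]
these are exactly the $k$ nearest neighbors of the query, after omitting the query itself if $\theta=1$. No point lies on the boundary of such a disk. We may therefore perturb $X$ to distinct rational points with no ties, without changing the contents of these disks.

\paragraph{Step 3: Label the remaining points.}
Any labeling $\lambda$ of $X$ defines the admissible weighting
$w(p)=\frac12\sum(\lambda(p^+)-\lambda(p^-))$,
where the sum runs over the pairs created for $p$. One flip changes $w$ by at most $1$ in $\ell_1$-norm. Conversely, any admissible $w'$ can be reached with $\|w'-w\|_1$ flips.

Let $V$ be the sum of the labels of all points $p^-$, all queries and all ballast points. The vote at a query $x$ placed at $x_f$ is
\begin{equation}\label{eq:vote}
V+2w[f]-\theta\lambda(x).
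\end{equation}
The original labels of the queries sum to zero. Whatever the outer labels are, the ballast can thus be labeled to make $V$ equal to either of $\pm(1+\theta)$. We choose the original labels so that $w=w^0$ and $V=-1-\theta$.

\begin{lemma}\label{lem:yes}
Before poisoning, no query is corrupted. If $\varphi$ is satisfiable, then some $m$-poison corrupts every query.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:amp}(3), $w^0[\ell]=0$ for every probe. By~\eqref{eq:vote}, the original votes at $x_{\ell^+}$ and $x_{\ell^-}$ are $-1$ and $3-2\theta$, which have the correct signs.

If $\varphi$ is satisfiable, change $w^0$ to $w^1$ on every copy. Since $N_i\le D_i$, this takes at most $c_0qD$ flips. At most $c_0qD+2$ further flips in the ballast make $V=1+\theta$, so the total is at most $m$. Again $w^1[\ell]=0$ for every probe. The two votes become $1+2\theta$ and $-3$, and both have the wrong sign.
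\end{proof}

\begin{lemma}\label{lem:no}
If $\varphi$ is far from satisfiable, then any $m'$ flips corrupt at most $(1/2+3\delta+\delta^2m'/m)\,n$ points.
\end{lemma}

\begin{proof}
Let $w$ and $V$ correspond to the poisoned labels. Call a probe $\ell$ \emph{broken} if some query at $x_{\ell^+}$ and some query at $x_{\ell^-}$ are both corrupted. By~\eqref{eq:vote}, a broken probe satisfies
\begin{equation}\label{eq:broken}
1-\theta\ \le\ V+2w[\ell]\ \le\ 2w(o_\ell)-1+\theta .
\end{equation}
Hence $w(o_\ell)\ge0$. As $w(o_\ell)\le2$, the number $w[\ell]$ is one of at most three integers determined by $V$. By Lemma~\ref{lem:amp}(4), at most $3\delta L$ broken probes have a home on which $w$ is rough.

If a copy of $G_i$ is home to any other broken probe, then Lemma~\ref{lem:gadget}(2) shows that on this copy
\[
\|w-w^0\|_1>N_i^2/200\ge KqD_i/200 .
\]
These distances sum to at most $m'$. By Lemma~\ref{lem:amp}(2), a copy of $G_i$ is home to a $D_i/D$ fraction of the probes. The fraction of probes with such a home is therefore at most
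\[
\frac{200m'}{KqD}=\frac{800c_0}{K}\cdot\frac{m'}m\le\delta^2\frac{m'}m .
\]
A probe that is not broken accounts for at most $R$ corrupted queries. The number of corrupted points is thus at most $RL(1+3\delta+\delta^2m'/m)+\delta n$, and $RL\le n/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take $|X|^{\lceil1/\delta\rceil}$ far-apart translates of $X$, perturbed to avoid ties, and multiply $m$ by their number. Each translate has more than $k$ points, so it contains the neighbors of all its points. If $n$ now denotes the total size, then $k\le n^\delta$.

By Lemma~\ref{lem:yes}, $\OPT_0\le\delta n$, and $\OPT_m\ge(1-\delta)n$ if $\varphi$ is satisfiable. The bound of Lemma~\ref{lem:no} is affine in $m'$, so it can be summed over the translates however the flips are distributed. It gives $\OPT_{m/\delta}\le(1/2+4\delta)n$ if $\varphi$ is far from satisfiable. Running the reduction with $\delta/4$ in place of $\delta$ proves the theorem.
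\end{proof}

\subsection{The matching algorithm}

We use two known results, with constants that depend only on $d$.

First, associate with each $x\in X$ the smallest ball about $x$ that contains $\Gamma(x)$. For any $s'$ of these balls, there is a sphere that meets $O(k^{1/d}s'^{\,1-1/d})$ of them and leaves at most $(1-\Omega(1))s'$ on each side~\cite{mttv}. It can be found in deterministic polynomial time~\cite{emt}.

Second, if a set system has VC-dimension at most $v$, and any two of its sets differ on more than an $\eta$ fraction of the ground set, then it has $O_v(\eta^{-v})$ sets~\cite{haussler}. For $H\subseteq X$ we apply this to the sets $H_p=\{x\in H:p\in\Gamma(x)\}$, $p\in X$. Their VC-dimension is bounded in terms of $d$. Indeed, $t$ balls produce $O(t^d)$ membership patterns, and excluding the centers adds at most $t$ more.

Some label is carried by at least half of the points that an optimal poison corrupts. We try both labels, and describe the algorithm for $+1$. Let $Y^*$ consist of the points of the optimal poison with original label $+1$. Flipping only $Y^*$ still corrupts at least $\OPT_m(X)/2$ points of label $+1$. The \emph{deficit} of a point of label $+1$ is the least number of further flips that would corrupt it. Let $s=Ck$, for a sufficiently large constant $C=O_d(\eps^{-d})$, and let $\eta=\eps^4/(2C)$.

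\paragraph{Step 1: Split the instance.}
While a set has more than $s$ points, separate their balls by a sphere, discard the points whose balls meet it, and recurse on both sides. This yields groups $H$ of at most $s$ points, whose sets $\Gamma(H)=\bigcup_{x\in H}\Gamma(x)$ are pairwise disjoint. Discard the groups with $|\Gamma(H)|>s/\eps$. Then keep only the points of label $+1$ in each group, and ignore empty groups. Neighborhoods always refer to the original set $X$.

\paragraph{Step 2: List candidate poisons in each group.}
Consider the points $p\in\Gamma(H)$ of label $+1$. Greedily choose a maximal subfamily of their sets $H_p$ with pairwise symmetric differences larger than $\eta|H|/2$, and assign each $p$ to a closest member. This partitions the points into $O_{d,\eps}(1)$ \emph{types}, with $|H_p\triangle H_{p'}|\le\eta|H|$ inside each type.

For every way of prescribing a number of points from each type, form a candidate as follows. Flip arbitrary points in these numbers, say $j$ in total. Let $H'$ be the set of points of $H$ whose deficit is now at most $\eta j/\eps$. While more than $\eps|H|$ points of $H'$ have positive deficit, flip a point of current label $+1$ that is a neighbor of as many of them as possible.

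\paragraph{Step 3: Divide the budget.}
By the knapsack dynamic program, choose one candidate per group, with at most $m$ flips in total, so as to maximize the number of corrupted points in the groups. The choices do not interact, because the sets $\Gamma(H)$ are disjoint.

\begin{lemma}\label{lem:local}
For each group $H$, some candidate uses at most $(1+\eps)|Y^*\cap\Gamma(H)|$ flips and corrupts all but $2\eps|H|$ of the points of $H$ that $Y^*$ corrupts.
\end{lemma}

\begin{proof}
Prescribe the type counts of $Y^*\cap\Gamma(H)$, so that $j=|Y^*\cap\Gamma(H)|$. Match the $j$ initial flips with the points of this set, within types. If $Y^*$ corrupts $x$, then the deficit of $x$ after the initial flips is at most the number of matched pairs with exactly one point in $\Gamma(x)$. The average of this number over $H$ is at most $\eta j$. By Markov's inequality, $H'$ misses at most $\eps|H|$ of the points that $Y^*$ corrupts. At the end, at most $\eps|H|$ points of $H'$ are uncorrupted.

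A point with positive deficit has more than $k/2$ neighbors of current label $+1$, and $|\Gamma(H)|\le Ck/\eps$. Each greedy flip therefore lowers the total deficit of $H'$ by at least $\eps^2|H|/(2C)$. This total starts at no more than $|H|\eta j/\eps$. So there are at most $2C\eta j/\eps^3=\eps j$ greedy flips.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Each group has $n^{O_{d,\eps}(1)}$ candidates, so the running time is polynomial. In Step 1, charge the points discarded by a call on $s'$ points equally to these $s'$ points. Each receives $O((k/s')^{1/d})$. The sizes decrease geometrically along the recursion, so the total is $O(nC^{-1/d})\le\eps n$. At most $\eps n/s$ groups have $|\Gamma(H)|>s/\eps$, and they contain at most $\eps n$ points.

The candidates of Lemma~\ref{lem:local} thus use at most $(1+\eps)m$ flips and corrupt at least $\OPT_m(X)/2-4\eps n$ points. Sort the groups by decreasing ratio of flips to $|H|$. Take the shortest prefix that holds an $\eps$ fraction of the grouped points, and replace its candidates by the empty one. This removes at least an $\eps$ fraction of the flips, leaving at most $m$, and it loses at most $\eps n+s$ corrupted points. Step 3 therefore corrupts at least $\OPT_m(X)/2-5\eps n-Ck$ points. Replacing $\eps$ by $\eps/5$ finishes the proof.
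\end{proof}

\subsection{The threshold with train and test datasets}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
(1) Use the construction of Section~\ref{sec:red} with $\theta=0$ and $R=1$. The $2L$ queries form $X_{test}$, the other points form $X_{train}$, and $k=2A+1$. Formula~\eqref{eq:vote} still holds, with the queries omitted from $V$, and so does Lemma~\ref{lem:yes}. If $\varphi$ is far from satisfiable, the proof of Lemma~\ref{lem:no} shows that $m/\delta$ flips break at most $4\delta L$ probes. They corrupt at most $(1/2+2\delta)n_{test}$ points, and it remains to rescale $\delta$.

(2) In Lemma~\ref{lem:gadget}, replace the first equation of~\eqref{eq:clause} by $o+2e=0$. There are now $23$ checks per clause, so we take $N=230q$. We no longer use $w^0$. If $\varphi$ is satisfiable, then $w^1$ still satisfies all checks. If $\varphi$ is far from satisfiable, then \emph{every} admissible $w$ with $w(o)>0$ is rough. Indeed, the new equation forces $w(e)=-1$ regardless of $w(g)$, and the last paragraph of that proof applies.

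Use this gadget for every $G_i$, and construct the points as in (1). If $\varphi$ is satisfiable, a labeling with $w=w^1$ and $V=1$ corrupts every test point. Now let $\varphi$ be far from satisfiable, and consider any labeling. Since $\theta=0$, inequality~\eqref{eq:broken} gives $w(o_\ell)\ge1$ for each broken probe, so $w$ is rough on its home. At most $3\delta L$ probes are broken, and we again rescale $\delta$.

(3) On the line, $\Gamma(x)$ consists of $k$ consecutive training points. Let $b=\lceil1/\delta\rceil$. Cut the sorted training set into blocks of $bk$ points, padding the two end blocks, and try all $bk$ offsets. Each $\Gamma(x)$ is cut by fewer than $k$ offsets. For some offset, the optimal poison therefore corrupts at least $(1-\delta)\OPT_m$ test points whose neighborhoods lie within a block.

It suffices to solve each block exactly for every budget, and to combine the blocks by the knapsack dynamic program. Write a block as $b$ rows of $k$ consecutive points. Let $S_a(j)$ be the sum of the first $j$ poisoned labels of row $a$, with $S_{b+1}(0)=0$. Every vote within the block has the form
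\[
S_a(k)-S_a(j)+S_{a+1}(j),\qquad 0\le j<k .
\]
Enumerate the row totals $S_1(k),\dots,S_b(k)$. For each choice, run a dynamic program over $j=0,\dots,k$, whose state consists of $S_1(j),\dots,S_b(j)$ and the number of flips used. A transition labels one column, in one of $2^b$ ways. The state at step $j$ determines all votes with index $j$, and we accept only final states with the chosen totals. The running time is $(|X_{train}|+n_{test})^{O(b)}$.
\end{proof}

\section{Conclusion}\label{sec:conc}

The approximation scheme of~\cite{source} cannot be made polynomial in $k$ unless $\mathrm{RP}=\mathrm{NP}$. In every fixed dimension $d\ge2$, the threshold for polynomial time is exactly one half when $k$ may be as large as $n^\alpha$, for fixed $0<\alpha<1$. There is also a consequence for defenses. Negating all training labels exchanges correct and incorrect predictions. So, by Theorem~\ref{thm:test}(2), it is NP-hard to relabel a planar training set to reach validation accuracy $1/2+\eps$, even when perfect accuracy is possible.

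Two questions remain. Theorem~\ref{thm:alg} loses an additive $O(k)$, so we have not determined the threshold under a strict budget when $k=\Theta(n)$. Also, the degree of our reduction grows rapidly with $1/\delta$. It would be interesting to know whether beating one half requires time $2^{\Omega(k)}$.

\end{document}
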